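\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\piout}{\pi^{\rm out}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oppo}{\textsc{Optimistic NPG}}
\newcommand{\ope}{\textsc{OPE}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\floatstyle{ruled}
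\newfloat{subroutine}{t}{los}
\floatname{subroutine}{Subroutine}

\begin{document}

\title{\textbf{Optimistic Natural Policy Gradient: an Elementary Analysis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Weisz, Gy\"orgy, Jin and Szepesv\'ari (2023) proved that natural policy gradient (NPG) finds a near-optimal policy online whenever its evaluation subroutine is optimistic and consistent. They deduced a sample complexity of $\tilde\cO(d^2/\epsilon^3)$ for $d$-dimensional linear MDPs. This paper gives a self-contained half-page proof of their main theorem, with the same hypotheses and parameters. Since action probabilities never exceed one, the averaged value estimates nearly satisfy the Bellman optimality inequality, and backward induction finishes the argument. The same two steps give the rate for linear MDPs with no concentration inequality, no elliptical potential and no data reuse, once the subroutine backs up the normalizing constant of the policy update. The bound then improves to $\cO(dH^6\log|\cA|/\epsilon^2)$ episodes, for horizon $H$ and action set $\cA$. We also treat the three original subroutines, using only Hoeffding's inequality and symmetry, and correct their dependence on $H$.
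\end{abstract}

\section{Introduction}

Much of applied reinforcement learning (RL) runs on policy optimization \citep{schulman2015,schulman2017}, and a line of theoretical work asks whether such methods can explore an unknown environment on their own. The first positive answers for linear MDPs \citep{agarwal2020,zanette2021} needed elaborate algorithms. Liu et al.\ \citep{liu2023} then showed that a plain one suffices. Their \oppo\ runs NPG \citep{kakade2001} on optimistic value estimates computed from a recent batch of trajectories.

The analysis of \oppo\ uses more machinery than the algorithm suggests. The main theorem imports a generalized policy-difference lemma and the regret bound of mirror ascent. The application to linear MDPs adds a self-normalized martingale inequality, the Azuma--Hoeffding inequality, the elliptical potential lemma and a change of measure between policies. This leads to the following question.
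\begin{center}
\textsl{Do the guarantees of \oppo\ have a \textbf{short, self-contained} proof\\ that starts from the \textbf{update rule} itself?}
\end{center}
We show that they do. Table~\ref{table:tools} compares the ingredients, and our contributions are as follows.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering\small
\caption{\label{table:tools}Ingredients of the two analyses.}
\begin{tabular}{|p{3.1cm}|p{6cm}|p{5.6cm}|}
\hline
\textbf{Result} & \textbf{Liu et al.\ \citep{liu2023}} & \textbf{This work}\\ \hline\hline
Main theorem & policy-difference lemma, regret of mirror ascent (both cited) & $\pi(a\mid s)\le1$, backward induction\\ \hline
Rate for linear MDPs (further tools) & self-normalized bound, Azuma--Hoeffding, elliptical potential, change of measure & a variance, a trace, Jensen's inequality (with a modified subroutine)\\ \hline
Original subroutines (further tools) & as above, plus cited lemmas on confidence sets and eluder dimension & Hoeffding's inequality, symmetry, change of measure\\ \hline
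\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{A direct proof of the main theorem.} Appendix~\ref{app:main} proves Theorem~1 of \citep{liu2023} in full and cites nothing. The earlier proof expands the error of each iterate along the trajectories of an optimal policy. We average the iterates first, which leaves a single Bellman inequality. The policy-difference lemma is no longer needed, and all that remains of online learning is a telescoping product and the bound $e^z\le1+z+z^2$.

\item \textbf{The linear rate without concentration.} The main theorem is conditional, and most of the work in \citep{liu2023} goes into its application. Our Bellman inequality is linear in the estimates, so it needs optimism only \emph{in expectation} and at one state-action pair at a time. With a suitable least-squares subroutine this is a variance computation. The resulting instance of \oppo\ is computationally efficient and purely on-policy, and it uses $\cO(dH^6\log|\cA|/\epsilon^2)$ episodes (Theorem~\ref{thm:linear}). For $\epsilon\le1$ this implies the rates announced in \citep{liu2023} for linear and tabular MDPs. It also removes the extra factor $1/\epsilon$ left open there.

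\item \textbf{One lemma for the original examples.} The tabular, linear and general subroutines of \citep{liu2023} are covered by a single leave-one-out argument (Propositions~\ref{prop:tabular}--\ref{prop:eluder}). Here our complexity measures carry $H^5$ where \citep{liu2023} states $H^3$. Section~\ref{subsec:linear} shows that $H^3$ is false for the linear subroutine. The main theorem is not affected.
\end{itemize}

\subsection{Related works}

We discuss only the analyses closest to ours and the sources of the ideas we use.

\paragraph{Policy optimization.}
The algorithm, the splitting of data across steps and the change of measure for reused data are due to \citep{liu2023}. Their proof of the main theorem follows \citep{shani2020,cai2020}, and the later analyses we know of take the same route \citep{viano2024,cassel2024,lin2026}. Our proof combines two older ideas. Telescoping the normalizing constants is the classical argument for exponential weights \citep{freund1997}. Passing a per-state guarantee through a backward induction is how optimism is proved for V-learning \citep{jin2021v}. Nanda and Chen \citep{nanda2026} also analyze NPG through Bellman operators, in a setting without exploration.

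Log-sum-exp backups and their error-averaging effect come from regularized dynamic programming \citep{azar2012,geist2019,vieillard2020}, and were combined with high-probability optimism in \citep{moulin2023,moulin2025}. Bonuses proportional to a variance appear in work on adversarial MDPs \citep{luo2021}. The leave-one-out treatment of leverage is borrowed from Forster and Warmuth \citep{forster2000}.

\paragraph{Linear MDPs.}
For this model, LSVI-UCB \citep{jin2020} needs $\tilde\cO(d^3/\epsilon^2)$ episodes, and the optimal rate for unrestricted action sets is $\tilde\Theta(d^2/\epsilon^2)$ \citep{zanette2020}. Policy optimization reached $\tilde\cO(d^4/\epsilon^2)$ in \citep{sherman2024} and $\tilde\cO(d^3/\epsilon^2)$ in \citep{cassel2024}, in both cases by reusing all past data. The purely on-policy bounds of \citep{liu2023,lin2026} scale as $\epsilon^{-4}$. We are not aware of an earlier bound of order $d\log|\cA|/\epsilon^2$. Such a bound does not conflict with the quadratic lower bound, whose instances have at least exponentially many actions.

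\section{Preliminaries}

\paragraph{MDP.}
An episodic MDP $(\cS,\cA,\P,R,H)$ has finite state and action sets, with $|\cA|\ge2$, and starts at a fixed state $s_1$. We write $x=(s,a)$ for a state-action pair. Playing $x$ at step $h\in[H]$ yields a reward in $[0,1]$ with mean $R_h(x)$ and a next state drawn from $\P_h(\cdot\mid x)$. For $V:\cS\to\R$, let
\[
(\P_hV)(x)=\sum_{s'}\P_h(s'\mid x)V(s'),\qquad \cT_hV=R_h+\P_hV .
\]
The operator $\cT_h$ is monotone, and it commutes with averaging and with adding a constant.

\paragraph{Linear MDP.}
In a linear MDP \citep{jin2020}, $\P_h(s'\mid x)=\langle\phi_h(x),\psi_h(s')\rangle$ and $R_h(x)=\langle\phi_h(x),w_h^\star\rangle$, where only the features $\phi_h(x)\in\R^d$ are known. Hence $\cT_hV=\langle\phi_h,\theta\rangle$ for every $V$, with $\theta=w_h^\star+\sum_sV(s)\psi_h(s)$. The usual normalization gives $\|\phi_h(x)\|\le1$, and $\|\theta\|\le H\sqrt d$ whenever $0\le V\le H-1$.

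\paragraph{Policy and value.}
A policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid s_h)$, and $\E_\pi$ denotes expectation over its trajectory. All value functions and their estimates are zero at step $H+1$. The values of $\pi$ and the optimal values satisfy
\[
Q_h^\pi=\cT_hV^\pi_{h+1},\qquad V_h^\pi(s)=\sum_a\pi_h(a\mid s)Q_h^\pi(s,a),\qquad V_h^\star(s)=\max_a(\cT_hV^\star_{h+1})(s,a).
\]

\paragraph{Learning objective.}
Given $\epsilon\in(0,H]$, the learner plays episodes and must return an $\epsilon$-optimal policy, meaning one with $V_1^\star(s_1)-V_1^\pi(s_1)\le\epsilon$. Logarithmic factors inside $\Theta(\cdot)$ and $\cO(\cdot)$ are taken to be at least one.

\section{Optimistic Natural Policy Gradient}

This section restates the algorithm and the main theorem of \citep{liu2023}.

\subsection{Algorithm}

Algorithm~\ref{alg:oppo} replaces its dataset every $m$ iterations. In each iteration it calls an optimistic policy evaluation subroutine \ope\ and makes one exponential-weights update at every state. We write
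\[
\oV_h^k(s)=\sum_a\pi_h^k(a\mid s)\,\oQ_h^k(s,a).
\]

\begin{algorithm}[t]
\caption{\oppo\ \citep{liu2023}}
\label{alg:oppo}
\begin{algorithmic}[1]
\STATE \textbf{input}: iterations $K$, sampling period $m$, batch size $N$, learning rate $\eta$
\STATE let $\pi_h^1(\cdot\mid s)$ be uniform on $\cA$ for all $(h,s)$
\FOR{$k=1,\ldots,K$}
\STATE if $m$ divides $k-1$, let $\cD^k$ be $N$ independent trajectories of $\pi^k$; otherwise let $\cD^k=\cD^{k-1}$
\STATE $\{\oQ_h^k\}_{h\in[H]}\leftarrow\ope(\pi^k,\cD^k)$
\STATE $\pi_h^{k+1}(a\mid s)\propto\pi_h^k(a\mid s)\exp(\eta\oQ_h^k(s,a))$ for all $(h,s)$
\ENDFOR
\STATE \textbf{output}: $\piout=\pi^k$ for a uniformly random $k\in[K]$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}

The theorem applies to any subroutine with the following two properties.

\begin{condition}[requirements for \ope]\label{cond:ope}
There is $L>0$ such that, if $\eta mH^2\le1$, then with probability at least $1-\delta$ the functions $\oQ_h^k$ take values in $[0,H]$ and satisfy, for all $k\in[K]$ and $h\in[H]$:
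\begin{itemize}
\item[\rm(1A)] \textbf{\emph{Optimism:}} $\oQ_h^k\ge\cT_h\oV_{h+1}^k$ on $\cS\times\cA$.
\item[\rm(1B)] \textbf{\emph{Consistency:}} $\oV_1^k(s_1)-V_1^{\pi^k}(s_1)\le\sqrt{(L/N)\log^2(NKL/\delta)}$.
\end{itemize}
\end{condition}

\begin{theorem}[{\citep[Theorem 1]{liu2023}}]\label{thm:main}
Under Condition~\ref{cond:ope}, run Algorithm~\ref{alg:oppo} with
\[
K=\Theta\Big(\frac{H^4\log|\cA|}{\epsilon^2}\Big),\quad
N=\Theta\Big(\frac{L\log^2(LK/\delta)}{\epsilon^2}\Big),\quad
\eta=\Theta\Big(\frac{\epsilon}{H^3}\Big),\quad
m\le\frac1{\eta H^2}=\Theta\Big(\frac H\epsilon\Big).
\]
Then $\piout$ is $\cO(\epsilon)$-optimal with probability at least $1/2$.
\end{theorem}

The original statement leaves implicit that $\delta$ is small. We take $\delta\le1/4$, and any constant below $1/2$ would do. The number of episodes is $\tilde\cO(LH^4/\epsilon^4)$ for $m=1$ and $\tilde\cO(LH^3/\epsilon^3)$ for the largest allowed $m$. The proof is in Appendix~\ref{app:main}.

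\section{Examples}\label{sec:examples}

We now turn to concrete subroutines, whose guarantees are proved in Appendix~\ref{app:examples}. Each one splits its $N=nH$ trajectories into $H$ groups of size $n$. From group $h$ it keeps only the transitions at step $h$, denoted $\cD_h=\{(x_i,r_i,s_i')\}_{i=1}^n$, and it works backwards from $h=H$. At step $h$ we write $\ell=H-h+1$ and $\phi_i=\phi_h(x_i)$. The three subroutines of \citep{liu2023} regress on the targets $y_i=r_i+\oV_{h+1}(s_i')$. Below, $C$ is a sufficiently large absolute constant.

\subsection{Tabular MDPs}

Let $J(x)$ count the indices $i$ with $x_i=x$, and let $\hat y(x)$ be the mean of their targets, or zero if there are none. Tabular \ope\ returns $\oQ_h(x)=\min\{\ell,\ \hat y(x)+\alpha(J(x)+1)^{-1/2}\}$.

\begin{proposition}[tabular MDPs]\label{prop:tabular}
With $\alpha=CH\sqrt{\log(KH|\cS||\cA|/\delta)}$, tabular \ope\ satisfies Condition~\ref{cond:ope} with $L=\cO(|\cS||\cA|H^5)$.
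\end{proposition}

\subsection{Linear MDPs}\label{subsec:linear}

Let $\Lambda=\I+\sum_i\phi_i\phi_i^\top$ and $\hat\theta=\Lambda^{-1}\sum_i\phi_iy_i$. Linear \ope\ returns\footnote{The pseudocode in \citep{liu2023} truncates at $H$, while the proof there truncates at $\ell$. We follow the proof.}
\[
\oQ_h(x)={\rm Truncate}_{[0,\ell]}\big(\langle\phi_h(x),\hat\theta\rangle+\alpha\|\phi_h(x)\|_{\Lambda^{-1}}\big).
\]

\begin{proposition}[linear MDPs]\label{prop:linear}
With $\alpha=CH\sqrt{d\log(dKN/\delta)}$, linear \ope\ satisfies Condition~\ref{cond:ope} with $L=\cO(d^2H^5)$.
\end{proposition}

Together with Theorem~\ref{thm:main}, this gives $\tilde\cO(d^2H^8/\epsilon^3)$ episodes. Liu et al.\ state $L=d^2H^3$ and hence $\tilde\cO(d^2H^6/\epsilon^3)$, but their bound on the total bonus omits the sum over $h$.

The power $H^5$ is necessary for this subroutine. Take one state, zero rewards, $d=1$ and $\phi_h\equiv1$. For $n\ge\alpha^2\ge H^2$ the truncation is inactive and $\oV_h=\frac n{n+1}\oV_{h+1}+\frac\alpha{\sqrt{n+1}}$. Thus $\oV_1\ge H\alpha/(e\sqrt{n+1})=\Omega(\sqrt{H^5/N})$, while every policy has value zero.

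\paragraph{Soft linear \ope.}
The announced bound can nevertheless be attained, with a more elementary proof. Subroutine~\ref{sub:soft} drops the ridge term, so its regression is unbiased. It truncates at distance at least one from the true backup, so a bonus of the size of the variance offsets the truncation bias. Finally, it backs up the log-normalizer $W$ of the policy update in place of $\oV$, which allows a learning rate independent of $\epsilon$.

\begin{subroutine}
\caption{Soft linear $\ope(\pi,\cD)$}
\label{sub:soft}
\begin{algorithmic}[1]
\STATE split $\cD$ into $\cD_1,\ldots,\cD_H$ and set $W_{H+1}=0$
\FOR{$h=H,\ldots,1$}
\STATE set $y_i=r_i+W_{h+1}(s_i')$ for $(x_i,r_i,s_i')\in\cD_h$
\STATE let $c(x)\in\R^n$ be the shortest vector with $\sum_ic_i(x)\phi_i=\phi_h(x)$, and set $b_h(x)=H^2\|c(x)\|^2$
\STATE set $\oQ_h(x)={\rm Truncate}_{[-\ell,2\ell]}\big(\sum_ic_i(x)y_i+b_h(x)\big)$
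\STATE if no such vector $c(x)$ exists, set $b_h(x)=\infty$ and $\oQ_h(x)=2\ell$ instead
\STATE set $W_h(s)=\eta^{-1}\log\sum_a\pi_h(a\mid s)\exp(\eta\oQ_h(s,a))$
\ENDFOR
\STATE \textbf{output} $\{\oQ_h\}_{h\in[H]}$
\end{algorithmic}
\end{subroutine}

The regression is ordinary least squares. If $\Sigma^+$ is the pseudoinverse of $\Sigma=\sum_i\phi_i\phi_i^\top$, then $c_i(x)=\phi_i^\top\Sigma^+\phi_h(x)$ and $b_h(x)=H^2\phi_h(x)^\top\Sigma^+\phi_h(x)$ for $\phi_h(x)$ in the range of $\Sigma$. Each $\oQ_h$ is stored as a vector and a matrix and is evaluated only at visited states, so the algorithm remains computationally efficient.

\begin{theorem}[linear MDPs, soft backups]\label{thm:linear}
In a linear MDP, run Algorithm~\ref{alg:oppo} with Subroutine~\ref{sub:soft}, $m=1$ and $\eta=1/(3H)$. Then
\[
\E\big[V_1^\star(s_1)-V_1^{\piout}(s_1)\big]\le\frac{5H^2\log|\cA|}K+\frac{24\,dH^4}N .
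\]
In particular, with $K=\lceil20H^2\log|\cA|/\epsilon\rceil$ and $N=H\lceil96\,dH^3/\epsilon\rceil$, the output is $\epsilon$-optimal with probability at least $1/2$, and the number of episodes is $\cO(dH^6\log|\cA|/\epsilon^2)$.
\end{theorem}

The proof uses no norm bounds on features or parameters. Tabular MDPs are the case $d=|\cS||\cA|$. The factor $\log|\cA|$ is also present in the bounds of \citep{liu2023}, where it enters through $K$.

\subsection{General function approximation}

Let $\cF=\cF_1\times\cdots\times\cF_H$ be a finite class, where $\cF_h$ consists of functions from $\cS\times\cA$ to $[0,H]$. With $\cL(f)=\sum_i(f(x_i)-y_i)^2$, general \ope\ returns
\[
\oQ_h(x)=\max_{f\in\cB_h}f(x),\qquad \cB_h=\Big\{f\in\cF_h:\ \cL(f)\le\min_{f'\in\cF_h}\cL(f')+\beta\Big\}.
\]
We use the eluder dimension in its original form.

\begin{definition}[eluder dimension \citep{russo2013}]
Call a sequence $x_1,\ldots,x_j$ \emph{$t$-independent} if for each $i$ there is a difference $g$ of two functions in $\cF_h$ with $\sum_{i'<i}g(x_{i'})^2\le t^2$ and $g(x_i)>t$. Then $d_E(\cF_h,t_0)$ is the greatest length of a sequence that is $t$-independent for some $t\ge t_0$.
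\end{definition}

\begin{proposition}[general function approximation]\label{prop:eluder}
Suppose that $\cT_h\oV_{h+1}^k\in\cF_h$ always holds, as it does under the value closeness assumption of \citep{liu2023}. Let $d_E\ge1$ be an upper bound on $\max_hd_E(\cF_h,1/N)$. With $\beta=CH^2\log(|\cF|NK/\delta)$, general \ope\ satisfies Condition~\ref{cond:ope} with $L=\cO(H^5d_E\log|\cF|)$.
\end{proposition}

By Theorem~\ref{thm:main}, $\tilde\cO(d_E\log|\cF|\,H^8/\epsilon^3)$ episodes suffice. We do not recover the power $H^6$ stated in \citep{liu2023} for this example.

\section{Conclusions}

The guarantee of \oppo\ follows from one Bellman inequality for the averaged value estimates. That inequality survives taking expectations, so linear MDPs can be handled with means and variances alone, and the rate improves in both $d$ and $\epsilon$. We have not tried to optimize the power of $H$ in Theorem~\ref{thm:linear}. We also do not know whether it extends to general function classes, where regression is no longer unbiased.

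\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $W_h^k(s)=\eta^{-1}\log\sum_a\pi_h^k(a\mid s)\exp(\eta\oQ_h^k(s,a))$, so that the update reads
\begin{equation}\label{eq:update}
\pi_h^{k+1}(a\mid s)=\pi_h^k(a\mid s)\exp\big(\eta\oQ_h^k(s,a)-\eta W_h^k(s)\big).
\end{equation}
Multiply over $k\in[K]$. Since $\pi_h^1(a\mid s)=1/|\cA|$ and $\pi_h^{K+1}(a\mid s)\le1$, we get
\begin{equation}\label{eq:tele}
\frac1K\sum_k\oQ_h^k(s,a)\le\frac1K\sum_kW_h^k(s)+\frac{\log|\cA|}{\eta K}\qquad\text{for all }(h,s,a).
\end{equation}

Now work on the event of Condition~\ref{cond:ope}, where $0\le\eta\oQ_h^k\le\eta H\le1$. The bounds $e^z\le1+z+z^2$ for $|z|\le1$ and $\log(1+z)\le z$ give $W_h^k\le\oV_h^k+\eta H^2$. Put $U_h=\frac1K\sum_k\oV_h^k$ and $\rho=\frac{\log|\cA|}{\eta K}+\eta H^2$. Averaging (1A) over $k$ and applying \eqref{eq:tele} yields
\begin{equation}\label{eq:bellman}
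\max_a(\cT_hU_{h+1})(s,a)\le U_h(s)+\rho\qquad\text{for all }(h,s).
\end{equation}
If $V_{h+1}^\star\le U_{h+1}+(H-h)\rho$, then applying $\max_a\cT_h$ and \eqref{eq:bellman} gives $V_h^\star\le U_h+(H-h+1)\rho$. By backward induction,
\begin{equation}\label{eq:compare}
V_1^\star(s_1)\le U_1(s_1)+H\rho .
\end{equation}
Adding the average of (1B), we obtain
\[
\frac1K\sum_k\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big)\le\frac{H\log|\cA|}{\eta K}+\eta H^3+\sqrt{\frac{L\log^2(NKL/\delta)}N}=\cO(\epsilon).
\]
For the last term we used $\epsilon^{-2}=\cO(K)$, which gives $\log N=\cO(\log(LK/\delta))$. The gaps on the left are nonnegative, so at least two thirds of them are at most three times their average. Hence $\piout$ is $\cO(\epsilon)$-optimal with probability at least $\frac23(1-\delta)\ge\frac12$. \qed

\section{Proofs for Examples}\label{app:examples}

The three lemmas stated in this section are proved in Appendix~\ref{app:lemmas}. Theorem~\ref{thm:linear} uses only the first two, and the propositions use only the third.

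\subsection{Proof of Theorem \ref{thm:linear} (soft linear \ope)}

Fix an iteration $k$ and condition on the earlier ones. Write $\pi=\pi^k$ and $\pi'=\pi^{k+1}$, and drop the index $k$ elsewhere. The sets $\cD_1,\ldots,\cD_H$ are independent, and $\oQ_h$, $W_h$ and $\pi_h'$ depend only on $\cD_h,\ldots,\cD_H$. Let $\zeta_h=\oQ_h-\cT_hW_{h+1}$ be the Bellman residual.

\begin{lemma}[optimism in expectation]\label{lem:opt}
For each $(h,x)$, conditionally on $\cD_{h+1},\ldots,\cD_H$ and on the pairs $x_1,\ldots,x_n$ in $\cD_h$,
\[
\E\,\zeta_h(x)\ge0\qquad\text{and}\qquad\E\,e^{\eta\zeta_h(x)}\le1+6\eta\min\{b_h(x),H\}.
\]
\end{lemma}

\begin{lemma}[on-policy bonus]\label{lem:leverage}
Let $\bar b_h(x)=\E\min\{b_h(x),H\}$, where the expectation is over $\cD_h$. Then $\E_\pi[\bar b_h(s_h,a_h)]\le2dH^2/n$.
\end{lemma}

We first show that $W$ is not much larger than the value of the \emph{next} policy. Let $\Delta_h=W_h-V_h^{\pi'}$. Jensen's inequality and then \eqref{eq:update} give
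\[
e^{\eta\Delta_h(s)}\le\sum_a\pi_h'(a\mid s)\,e^{\eta(W_h(s)-Q_h^{\pi'}(s,a))}=\sum_a\pi_h(a\mid s)\,e^{\eta(\oQ_h-Q_h^{\pi'})(s,a)} .
\]
Here $\oQ_h-Q_h^{\pi'}=\zeta_h+\P_h\Delta_{h+1}$. The factor $e^{\eta\P_h\Delta_{h+1}}$ depends only on $\cD_{h+1},\ldots,\cD_H$. It is at most $\P_he^{\eta\Delta_{h+1}}$ by Jensen's inequality, and at most $e^{2/3}<2$ because $\Delta_{h+1}\le2H$. By Lemma~\ref{lem:opt}, the functions $G_h=\E\,e^{\eta\Delta_h}$ therefore satisfy
\[
G_h(s)\le\sum_a\pi_h(a\mid s)\big(\P_hG_{h+1}+12\eta\,\bar b_h\big)(s,a),\qquad G_{H+1}=1 .
\]
Unrolling this recursion and using Lemma~\ref{lem:leverage} gives $G_1(s_1)\le1+24\eta\,dH^3/n$. Since $1+z\le e^z$ and $N=nH$, we conclude that
\begin{equation}\label{eq:next}
\E\big[W_1^k(s_1)-V_1^{\pi^{k+1}}(s_1)\big]\le24\,dH^4/N .
\end{equation}

Now take expectations over the whole run and set $U_h=\frac1K\sum_k\E\,W_h^k$. Lemma~\ref{lem:opt} gives $\cT_hU_{h+1}\le\frac1K\sum_k\E\,\oQ_h^k$. Inequality \eqref{eq:tele} holds for arbitrary real-valued estimates, so its expectation yields \eqref{eq:bellman}, and hence \eqref{eq:compare}, with $\rho=3H\log|\cA|/K$. Together with \eqref{eq:next},
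\[
\frac1K\sum_k\E\big[V_1^\star(s_1)-V_1^{\pi^{k+1}}(s_1)\big]\le\frac{3H^2\log|\cA|}K+\frac{24\,dH^4}N .
\]
Replacing $\pi^{K+1}$ by $\pi^1$ costs at most $H/K\le2H^2\log|\cA|/K$, which proves the first claim. For the stated $K$ and $N$ the bound is at most $\epsilon/2$, and Markov's inequality gives the second. \qed

\subsection{Proof of Proposition \ref{prop:linear} (linear \ope)}

All three propositions follow from the next lemma. A \emph{width} is a function $w(x;D)\ge0$ of a pair $x$ and a multiset $D$ of pairs that does not increase when $D$ grows. We say it has \emph{complexity} $\Gamma$ if
\[
\sum_{i=1}^jw\big(x_i;D\setminus\{x_i\}\big)\le\sqrt{\Gamma j}\qquad\text{for all }D=\{x_1,\ldots,x_j\}\text{ with }j\le N+1,
\]
where one copy of $x_i$ is removed. By Cauchy--Schwarz, it suffices that the squares of these $j$ terms sum to at most $\Gamma$. Inside a width, $\cD_h^k$ stands for its multiset of pairs.

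\begin{lemma}[on-policy uncertainty]\label{lem:width}
Let $\eta mH^2\le1$ and $0\le\oQ_h^k\le H$, and let $w_1,\ldots,w_H$ be widths of complexity $\Gamma$. Suppose that with probability at least $1-\delta/2$,
\begin{equation}\label{eq:sandwich}
0\le\oQ_h^k-\cT_h\oV_{h+1}^k\le w_h(\,\cdot\,;\cD_h^k)\qquad\text{for all }(k,h).
\end{equation}
Then with probability at least $1-\delta$, for all $k$, {\rm(1A)} holds and
\[
\oV_1^k(s_1)-V_1^{\pi^k}(s_1)\le e^2\sqrt{H^3\Gamma q/N},\qquad\text{where }q=\lceil\log(2KH/\delta)\rceil .
\]
\end{lemma}

To verify \eqref{eq:sandwich}, fix $(k,h)$. Condition on the run before $\cD^k$ was collected, on $\cD_{h+1}^k,\ldots,\cD_H^k$, and on the pairs $x_i$ in $\cD_h^k$. As observed in \citep{liu2023}, this fixes $\oV_{h+1}^k$, because the evaluations and updates at steps after $h$ never read $\cD_1^k,\ldots,\cD_h^k$. So the noises $\xi_i=y_i-(\cT_h\oV_{h+1}^k)(x_i)$ are independent and centered, and each lies in an interval of length at most $2H$. Hoeffding's inequality \citep{hoeffding1963} then states that, for fixed $v\in\R^n$ and $t>0$,
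\begin{equation}\label{eq:hoeffding}
\Pr\Big(\Big|\sum_iv_i\xi_i\Big|>H\|v\|\sqrt{2t}\Big)\le2e^{-t}.
\end{equation}

In a linear MDP, write $\cT_h\oV_{h+1}^k=\langle\phi_h,\theta\rangle$ with $\|\theta\|\le H\sqrt d$. Then
\[
\Lambda^{1/2}(\hat\theta-\theta)=\sum_i\Lambda^{-1/2}\phi_i\,\xi_i-\Lambda^{-1/2}\theta .
\]
Since $\sum_i\Lambda^{-1/2}\phi_i\phi_i^\top\Lambda^{-1/2}\preceq\I$, each coordinate of the sum has the form $\sum_iv_i\xi_i$ with $\|v\|\le1$. Apply \eqref{eq:hoeffding} with a union bound over the $d$ coordinates and over $(k,h)$. With probability at least $1-\delta/2$ we get $\|\hat\theta-\theta\|_\Lambda\le\alpha$ throughout. As $\cT_h\oV_{h+1}^k\in[0,\ell]$, this gives \eqref{eq:sandwich} with $w_h(x;D)=2\alpha\|\phi_h(x)\|_{\Lambda(D)^{-1}}$, where $\Lambda(D)$ is the matrix $\Lambda$ built from $D$.

Finally, $\Lambda(D)\preceq2\Lambda(D\setminus\{x_i\})$ because $\|\phi_i\|\le1$. Hence
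\[
\sum_iw_h\big(x_i;D\setminus\{x_i\}\big)^2\le8\alpha^2\,{\rm tr}\Big(\Lambda(D)^{-1}\sum_i\phi_i\phi_i^\top\Big)\le8\alpha^2d .
\]
Lemma~\ref{lem:width} with $\Gamma=8\alpha^2d$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:tabular} (tabular \ope)}

By \eqref{eq:hoeffding} and a union bound over $(k,h,x)$, with probability at least $1-\delta/2$ every $\hat y(x)$ is within $\alpha(J(x)+1)^{-1/2}$ of $(\cT_h\oV_{h+1}^k)(x)$. For $J(x)=0$ this holds because $\alpha\ge H$. So \eqref{eq:sandwich} holds with $w_h=2\alpha(J+1)^{-1/2}$. The leave-one-out squares sum to $4\alpha^2\sum_i1/J(x_i)\le4\alpha^2|\cS||\cA|$, and Lemma~\ref{lem:width} applies with this value of $\Gamma$. \qed

\subsection{Proof of Proposition \ref{prop:eluder} (general \ope)}

Let $f^\star=\cT_h\oV_{h+1}^k$ and $\|g\|_D^2=\sum_{x\in D}g(x)^2$. Take $D=\cD_h^k$. By \eqref{eq:hoeffding} and a union bound, with probability at least $1-\delta/2$ the following holds for all $(k,h)$ and $f\in\cF_h$, with $g=f-f^\star$:
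\[
\cL(f)-\cL(f^\star)=\|g\|_D^2-2\sum_ig(x_i)\xi_i\ge\big(\|g\|_D-\sqrt\beta\big)^2-\beta .
\]
Thus $f^\star\in\cB_h$, and every $f\in\cB_h$ has $\|g\|_D^2\le(1+\sqrt2)^2\beta\le6\beta$. This gives \eqref{eq:sandwich} with
\[
w_h(x;D)=\max\big\{g(x):\ g\in\cF_h-\cF_h,\ \|g\|_D^2\le6\beta\big\}.
\]

We bound the complexity by the standard method of random deletion. Fix $D=\{x_1,\ldots,x_j\}$ and $t\in[1/N,H]$. Let $I_t$ be the set of $i$ with $w_h(x_i;D\setminus\{x_i\})>t$, and let $g_i$ attain this width. Keep each index of $I_t$ independently with probability $p=t^2/(12\beta)\le1$. Call a kept index $i$ \emph{good} if the sum of $g_i(x_{i'})^2$ over the other kept indices $i'$ is at most $t^2$.

That sum has mean at most $t^2/2$, so each $i\in I_t$ is good with probability at least $p/2$. The good points form a $t$-independent sequence, so $|I_t|\,p/2\le d_E$. Therefore
\[
\sum_iw_h\big(x_i;D\setminus\{x_i\}\big)=\int_0^H|I_t|\,dt\le\frac jN+\int_0^\infty\min\Big\{j,\frac{24\beta d_E}{t^2}\Big\}dt\le2+2\sqrt{24\beta d_E\,j}.
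\]
Lemma~\ref{lem:width} with $\Gamma=\cO(\beta d_E)$ completes the proof. \qed

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:opt}}

Write $\zeta=\zeta_h(x)$, $b=b_h(x)$ and $\mu=(\cT_hW_{h+1})(x)$. Since $W_{h+1}$ takes values in $[-(\ell-1),2(\ell-1)]$, both $\mu$ and the targets $y_i$ lie in $[-\ell+1,2\ell-1]$. In particular $|\eta\zeta|\le1$. This settles the second claim when $b>H$, because $e<3=1+6\eta H$. If $b=\infty$, then $\zeta\ge1$ and the first claim holds too.

Let $b<\infty$ and $z=\sum_ic_i(x)y_i+b-\mu$. The $y_i$ are independent with means $(\cT_hW_{h+1})(x_i)$, and $\cT_hW_{h+1}$ is linear in $\phi_h$. So $z$ has mean $b$ and variance at most $(3H/2)^2\|c(x)\|^2\le4b$. Moreover, $\zeta$ is the truncation of $z$ to an interval containing $[-1,1]$. Hence
\[
2\,\E\zeta\ge2\,\E\min\{z,1\}=b+1-\E|z-1|\ge b+1-\sqrt{(b-1)^2+4b}=0 .
\]
In the other direction, $\zeta\le\max\{z,-1\}\le z+(z-b)^2/4$, so $\E\zeta\le2b$. For $b\le H$ we also have $\E\zeta^2\le\E z^2\le b^2+4b\le5Hb$. Therefore
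\[
\E\,e^{\eta\zeta}\le1+\eta\,\E\zeta+\eta^2\,\E\zeta^2\le1+2\eta b+\tfrac53\eta b\le1+6\eta b ,
\]
which is the second claim. \qed

\subsection{Proof of Lemma \ref{lem:leverage}}

Let $x_0$ be the pair at step $h$ of a fresh trajectory of $\pi$, so that $x_0,\ldots,x_n$ are i.i.d. Let $\Phi$ be the matrix with rows $\phi_0,\ldots,\phi_n$, let $\Pi$ be the orthogonal projection of $\R^{n+1}$ onto its column space, and put $p=\Pi_{00}$. The diagonal entries of $\Pi$ are identically distributed and sum to at most $d$, so $\E\,p\le d/(n+1)$.

It remains to show that $\min\{b_h(x_0),H\}\le2H^2p$. This is clear if $p\ge1/2$. Otherwise, $\Pi\Phi=\Phi$ and $\Pi^2=\Pi$ give
\[
(1-p)\,\phi_0=\sum_{i\ge1}\Pi_{0i}\,\phi_i,\qquad\sum_{i\ge1}\Pi_{0i}^2=p(1-p).
\]
So the coefficients $\Pi_{0i}/(1-p)$ represent $\phi_0$, and $\|c(x_0)\|^2\le p/(1-p)\le2p$. \qed

\subsection{Proof of Lemma \ref{lem:width}}

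Fix $(k,h)$ and condition on the policy $\pi$ that collected $\cD^k$. Take $q$ disjoint blocks of $j=\lfloor n/q\rfloor$ pairs each from $\cD_h^k$. A block $B$ and a fresh pair $x$ form $j+1$ i.i.d.\ points, so by symmetry
\[
\E\,w_h(x;B)\le\sqrt{\Gamma/(j+1)}\le\sqrt{\Gamma q/n}.
\]
By Markov's inequality, $\E_\pi[w_h(s_h,a_h;B)]$ exceeds $e\sqrt{\Gamma q/n}$ with probability at most $1/e$. The blocks are independent, so this happens for all of them with probability at most $e^{-q}\le\delta/(2KH)$. Widths do not increase with more data. Hence, with probability at least $1-\delta/2$,
\[
\E_\pi\big[w_h(s_h,a_h;\cD_h^k)\big]\le e\sqrt{\Gamma q/n}\qquad\text{for all }(k,h).
\]
By \eqref{eq:update}, one update multiplies each action probability by at most $e^{\eta H}$. So every trajectory is at most $e^{\eta mH^2}\le e$ times as likely under $\pi^k$ as under $\pi$. The lower bound in \eqref{eq:sandwich} is (1A). Unrolling the upper bound along $\pi^k$ gives
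\[
\oV_1^k(s_1)-V_1^{\pi^k}(s_1)\le\sum_{h=1}^H\E_{\pi^k}\big[w_h(s_h,a_h;\cD_h^k)\big]\le e^2H\sqrt{\Gamma q/n},
\]
and the claim follows from $N=nH$. \qed

\end{document}
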